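\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The Exact Convergence Threshold of Uncorrected Multi-Step Minimax Q-Learning for Two-Player Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-step minimax Q-learning is known to converge when the weights of its later steps vanish. Here the later temporal differences receive constant weights and no off-policy correction. With balanced step sizes, the algorithm is shown to converge in every finite zero-sum Markov game, under every behaviour, if and only if the total weight is at most an explicit function of the discount factor $\alpha$. For naive Q($\lambda$), the critical $\lambda$ is asymptotic to $\pi\sqrt{(1-\alpha)/24}$. The earlier guarantee, even for one agent, was $\lambda<(1-\alpha)/(2\alpha)$. That bound is shown to be sharp when the step sizes are arbitrary, and the square-root order is shown to be sharp even for one agent with a fixed behaviour policy.
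\end{abstract}

\section{Introduction}
Two-player zero-sum Markov games (TZMG) were introduced by L. S. Shapley \cite{shapley}. They include Markov decision processes (MDPs) as the case in which one player has a single action. When the model is unknown, they can be solved by the minimax Q-learning of M. L. Littman \cite{littman}, whose convergence was established in \cite{ls}. This algorithm is off-policy: its data may come from any behaviour that keeps trying all actions. However, it looks only one step ahead. A basic question is how much of the subsequent trajectory can be used without losing the off-policy guarantee.

For a single agent, one approach is to cut or reweight the trajectory when it departs from greedy play, as in the Retrace algorithm of R. Munos et al. \cite{munos}. Another is to use the trajectory as it comes. The Q($\lambda$) of J. Peng and R. J. Williams \cite{peng}, whose minimax version was tested by B. Banerjee et al. \cite{banerjee}, is of the second kind, but under a fixed behaviour its limit is biased \cite{kozuno}. The correct fixed point is retained if one simply adds the later temporal differences with weights $(\alpha\lambda)^j$. R. S. Sutton and A. G. Barto \cite[Sec.~7.6]{sb} called this rule naive Q($\lambda$). A. Harutyunyan et al. \cite{haru} proved that it converges under arbitrary behaviour if $\lambda<(1-\alpha)/(2\alpha)$. T. Kozuno et al. \cite{kozuno} showed that its exact iteration, with unit step size, can oscillate at $\lambda=1$. To our knowledge, the bound of \cite{haru} has been neither enlarged nor shown to be sharp.

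For games, Shreyas S R and A. Vijesh \cite{source} proposed a multi-step minimax Q-learning (MMQL) algorithm which adds the later one-step targets with weights $\alpha^j\theta_n^j$, again without correction. They proved convergence when $|\theta^j_n|$ decreases to zero and is summable against the step sizes. Their method is therefore single-step in the limit. In this manuscript the later targets are centred, so that the weights can stay constant, and we determine exactly how large the weights may be. Define
\begin{equation}\label{Lam}
\Lambda=\Lambda(\alpha)=\frac{2}{\pi^2}\int_0^\infty\frac{y^2\coth y}{\sinh y-\alpha y}\,dy,
\qquad \kappa^*=\frac{1}{2\Lambda-1},
\end{equation}
and let $\kappa$ be the total absolute weight of the later steps. Call the step sizes balanced if all entries are asymptotically updated at the same rate. The usual visit-count rule along an ergodic trajectory has this property. The contributions are the following.
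\begin{itemize}
\item If $\kappa\le\kappa^*$ and the step sizes are balanced, the iterates converge with probability one in every TZMG, under every behaviour (Theorem \ref{conv}). This includes the online form with eligibility traces.
\item For every choice of weights with $\kappa>\kappa^*$, convergence fails in some TZMG, even with synchronous updates (Theorem \ref{fail}). For naive Q($\lambda$), the exact condition is thus $\lambda\le 1/(2\alpha\Lambda)$, which is of order $\sqrt{1-\alpha}$ instead of $1-\alpha$.
\item Without balance, the bound of \cite{haru} is sharp. With balance, the square-root order cannot be improved even for an MDP with a fixed behaviour policy (Section \ref{examples}).
\end{itemize}

Beyond the bound of \cite{haru}, the expected update need not move the iterate closer to the solution. Our proof follows instead the modulus of continuity of the trajectory in time. This idea comes from the theory of averaged nonexpansive maps of J. B. Baillon and R. E. Bruck \cite{bb} and R. Cominetti et al. \cite{csv}, which was extended to perturbed iterations in \cite{bcp}. In particular, Lemma \ref{smooth} is a continuous-time version of the nested optimal transports of M. Bravo and R. Cominetti \cite{bc}. We solve the resulting recursion in closed form and realize its extremals by finite games. The operator involved is related to the weighted Hankel matrices diagonalized in \cite{ks}. Balanced step sizes and the rescaling of iterates go back to \cite{borkar,bm}. The importance of equal update rates for on-policy multi-step methods is known from \cite{tsitsiklis}; see also the recent counterexamples in \cite{ov}.

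Section \ref{prelim} fixes notation and Section \ref{algo} describes the algorithm. Section \ref{main} proves the threshold. Section \ref{examples} gives single-agent examples and compares the bounds, and Section \ref{concl} concludes.

\section{Preliminaries and Background}\label{prelim}
A TZMG is a tuple $(S,A,B,p,r,\alpha)$ with finite $S,A,B$ and $0<\alpha<1$. Put $X=S\times A\times B$. At a triple $x=(s,a,b)$, player 1 receives $r(x)$ from player 2, and the next state has law $p(\cdot|x)$. The norm $\|\cdot\|$ is the max-norm. The value of a matrix game, with the row player maximizing, is denoted by $\val$. It is $1$-Lipschitz, so
\[
(HQ)(x)=r(x)+\alpha\sum_{s'}p(s'|x)\val[Q(s')]
\]
is an $\alpha$-contraction. Its fixed point $Q^*$ determines the value and optimal strategies of the game \cite{shapley}. We call $HQ-Q$ the \emph{residual} of $Q$. The abbreviation w.p.1 means with probability one.

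A function $u$ of time \emph{has modulus} $f$ if $\|u(t)-u(t-h)\|\le f(h)$ for all $t$ in its domain and all $h\ge0$. Define
\[
(Ku)(t)=\int_0^\infty e^{-h}u(t-h)\,dh,\qquad \phi(h)=1-e^{-h},\qquad
(Lf)(h)=\int_0^\infty \frac{(e^h-1)e^v}{(e^h-1+e^v)^2}f(v)\,dv .
\]
The operator $L$ is positive and $L1=\phi$. If $f$ is continuous and nondecreasing with $f(0)=0$, then Tonelli's theorem gives
\begin{equation}\label{parts}
(Lf)(h)=\int_0^\infty\frac{e^h-1}{e^h-1+e^v}\,df(v).
\end{equation}
For $\tau>0$, put
\[
\chi(\tau)=|\Gamma(1+\ii\tau)|^2=\frac{\pi\tau}{\sinh\pi\tau},\qquad
d\varrho(\tau)=\frac{\chi(\tau)^2}{2\pi}\left|\frac{\Gamma(\ii\tau)}{\Gamma(2\ii\tau)}\right|^2d\tau
=\frac{2\pi\tau^2\cosh\pi\tau}{\sinh^2\pi\tau}\,d\tau .
\]
Integration by parts and $\int_0^\infty (y/\sinh y)\,dy=\pi^2/4$ show that $\varrho$ is a probability measure. With $y=\pi\tau$, formula \eqref{Lam} becomes
\begin{equation}\label{series}
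\Lambda=\int\frac{d\varrho}{1-\alpha\chi}=\sum_{n\ge0}\alpha^n\int\chi^n\,d\varrho .
\end{equation}
We use one classical integral.

\begin{lemma}[de Branges--Wilson integral; \cite{wilson}, {\cite[Eq.~5.13.5]{dlmf}}]\label{wil}
For $a_1,\dots,a_4>0$,
\[
\frac1{2\pi}\int_0^\infty\frac{\prod_{j=1}^4|\Gamma(a_j+\ii\tau)|^2}{|\Gamma(2\ii\tau)|^2}\,d\tau
=\frac{\prod_{j<l}\Gamma(a_j+a_l)}{\Gamma(a_1+a_2+a_3+a_4)} .
\]
\end{lemma}
Take $(a_1,a_2,a_3)=(1,1,m)$ and let $a_4\downarrow0$. Since $|\Gamma(a_4+\ii\tau)|\le1/\tau$ for $a_4\le1$, dominated convergence yields
\begin{equation}\label{wilson}
\int\frac{|\Gamma(m+\ii\tau)|^2}{\Gamma(m+1)^2}\,d\varrho(\tau)=\frac1{m(m+1)},\qquad m>0 .
\end{equation}

\section{Proposed Algorithm}\label{algo}
Fix a bounded real sequence $\theta_1,\theta_2,\dots$, and put
\[
c_0=1,\qquad c_j=\alpha^j\theta_j,\qquad \kappa=\sum_{j\ge1}|c_j| .
\]
Note that $\sum_j j|c_j|<\infty$. A $k$-step method has $\theta_j=0$ for $j\ge k$, and naive Q($\lambda$) has $\theta_j=\lambda^j$ with $0\le\lambda\le1$. Write
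\[
\delta_n(x,s')=r(x)+\alpha\val[Q_n(s')]-Q_n(x).
\]
Let $\mathcal F_n$ be the history before the $n$-th update. The step sizes $\beta_n(x)\in[0,1]$ are $\mathcal F_n$-measurable.

In the \emph{segment form}, a trajectory $x^0=x,x^1,x^2,\dots$, with $x^j=(s^j,a^j,b^j)$, is observed for each $x$ with $\beta_n(x)>0$. Given $\mathcal F_n$ and $x^0,\dots,x^j$, the state $s^{j+1}$ has law $p(\cdot|x^j)$. The behaviour that selects the actions is arbitrary and may depend on the past. The update is
\begin{equation}\label{seg}
Q_{n+1}(x)=Q_n(x)+\beta_n(x)\sum_{j\ge0}c_j\,\delta_n(x^j,s^{j+1}).
\end{equation}
This is the MMQL rule of \cite{source} with $Q_n(x^j)$ subtracted from each later target. For one agent and $\theta_j=\lambda^j$, it is the rule of \cite{haru}.

\begin{algorithm}[h]
\caption{Uncorrected multi-step minimax Q-learning (segment form)}
\begin{algorithmic}[1]
\REQUIRE Table $Q_0$, weights $c_j$, step sizes $\beta_n$.
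\FOR{$n=0,1,2,\dots$}
\STATE Follow the behaviour from each $x$ with $\beta_n(x)>0$.
\STATE Update these entries by \eqref{seg} and keep the others.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the \emph{online form}, there is a single trajectory $x_n=(s_n,a_n,b_n)$. The triple $x_n$ is $\mathcal F_n$-measurable, $s_{n+1}$ has conditional law $p(\cdot|x_n)$, and $\beta_n(x)=0$ for $x\ne x_n$. All entries are updated by
\begin{equation}\label{onl}
Q_{n+1}(x)=Q_n(x)+\delta_n(x_n,s_{n+1})\sum_{j=0}^n c_j\beta_{n-j}(x).
\end{equation}
For Q($\lambda$), the last sum is an accumulating eligibility trace that carries the step size.

\noindent\textbf{Assumption (balanced step sizes):} W.p.1, $\sum_n\beta_n(x)^2<\infty$ for all $x$, and there are times $0=t_0<t_1<\cdots$ with $t_n\to\infty$ and $t_{n+1}-t_n\to0$ such that, for all $x$ and all $T>0$,
\begin{equation}\label{bal}
\lim_{n\to\infty}\ \max_{m\le n:\ t_n-t_m\le T}\ \Big|\sum_{i=m}^{n-1}\beta_i(x)-(t_n-t_m)\Big|=0 .
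\end{equation}

\begin{remark}
The assumption holds for synchronous updates $\beta_n(x)=\beta_n>0$ with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. It also holds if an entry that has been updated $N_n(x)$ times receives the step $c/(n_0+N_n(x))$, where $n_0\ge c>0$, and each $N_n(x)/n$ has a positive limit. In that case take $t_n=c\log(n+1)$. An ergodic behaviour policy with full support, as assumed in \cite{source}, gives such limits.
\end{remark}

\section{Main Results and Convergence Analysis}\label{main}
The later steps act on the single-step dynamics as a perturbation of size at most $\kappa\|HQ-Q\|$. The first three lemmas bound the residual that a perturbation of a given size can sustain. Let $\mathcal C$ be the set of bounded, continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$.

\begin{lemma}\label{smooth}
Let $u$ be bounded and measurable.

(i) If $u$ has modulus $f$, then $Ku$ has modulus $Lf$. If $\|u\|\le1$, then $Ku$ has modulus $2\phi$.

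(ii) If $f\in\mathcal C$, then $Lf\in\mathcal C$. Moreover, for each $h>0$ some $u:\R\to\R$ with modulus $f$ satisfies $(Ku)(h)-(Ku)(0)=(Lf)(h)$.
\end{lemma}
\begin{proof}
Fix $h>0$. For $0\le y<1$, put $v_y^+=\log(1+(e^h-1)y)$, $v_y^-=-\log(1-y)$ and $v_y=v_y^++v_y^-$. Then
\begin{equation}\label{couple}
(Ku)(h)-(Ku)(0)=\int_0^he^{t-h}u(t)\,dt-\phi(h)\int_0^\infty e^{-t}u(-t)\,dt
=\phi(h)\int_0^1\big[u(v_y^+)-u(-v_y^-)\big]dy .
\end{equation}
Since $y=(e^{v_y}-1)/(e^{v_y}+e^h-1)$, we have $\phi(h)\int_0^1f(v_y)\,dy=(Lf)(h)$. As $K$ commutes with translations, (i) follows.

Every $f\in\mathcal C$ is an integral of the functions $\min(\cdot,c)$ against a positive measure. By \eqref{parts}, $L$ maps $\min(\cdot,c)$ to $h+c-\log(e^h+e^c-1)$, which is concave and nondecreasing in $h$. Also $0\le Lf\le\phi\sup f$. Hence $Lf\in\mathcal C$.

Now define $u$ to be continuous, constant on $[h,\infty)$, and given elsewhere by
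\[
u(v_y^+)=\int_0^yf'(v_t)\,dv_t^+,\qquad u(-v_y^-)=-\int_0^yf'(v_t)\,dv_t^- .
\]
Then $u(v_y^+)-u(-v_y^-)=f(v_y)$, so \eqref{couple} equals $(Lf)(h)$. It remains to check the modulus. For two points on the same side of $0$, use $0\le u'(t)\le f'(|t|)$ and the subadditivity of $f$. For $y\le y'$, monotonicity of $f'$ gives
\[
u(v_{y'}^+)-u(-v_y^-)\le f(v_y)+\int_y^{y'}f'(v_t^++v_y^-)\,dv_t^+=f(v_{y'}^++v_y^-).
\]
The case $y>y'$ is symmetric, and points beyond $h$ reduce to $h$.
\end{proof}

Put $f_N=2\sum_{n<N}\alpha^nL^n\phi$ for $0\le N\le\infty$. These functions belong to $\mathcal C$, and
\begin{equation}\label{rec}
f_{N+1}=2\phi+\alpha Lf_N,\qquad f_\infty=2\phi+\alpha Lf_\infty\le\frac{2\phi}{1-\alpha}.
\end{equation}

\begin{lemma}\label{eval}
For $n\ge0$, we have $\int_0^\infty e^{-h}(L^n\phi)(h)\,dh=\int\chi^{n+1}d\varrho$. Consequently,
\begin{equation}\label{gainvalue}
1+\alpha\int_0^\infty e^{-h}f_\infty(h)\,dh=2\Lambda-1 .
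\end{equation}
\end{lemma}
\begin{proof}
For a bounded measurable function $w$ on $(0,\infty)$, put
\[
(\mathcal Iw)(h)=\int_0^h w\Big(\frac{e^{h-a}-1}{e^a-1}\Big)da,\qquad
\bar w(\xi)=\int_0^\infty\frac{w(\xi s)}{(1+s)^2}\,ds .
\]
We claim that $L\mathcal Iw=\mathcal I\bar w$. At a fixed $h$, both sides integrate $w$ against a finite measure, so it suffices to take $w=\mathbf 1_{(z,\infty)}$ with $z>0$. Then $\bar w(\xi)=\xi/(\xi+z)$, and $(\mathcal Iw)(v)=\log(1+s)$, where $s\ge0$ solves $e^v=(1+s)(1+zs)$. Write $d=e^h-1$. By \eqref{parts}, and by the substitution $u=e^a-1$, respectively,
\[
(L\mathcal Iw)(h)=\int_0^\infty\frac{d}{d+(1+s)(1+zs)}\,\frac{ds}{1+s},\qquad
(\mathcal I\bar w)(h)=\int_0^{d}\frac{d-u}{d-u+zu(1+u)}\,\frac{du}{1+u}.
\]
The substitution $s=(1+d)u/(d-u)$ turns the first integral into the second. This proves the claim.

Take $w(\xi)=\xi^{\ii\tau}$ and $\psi_\tau=\mathcal Iw$. Since $\bar w=\chi(\tau)w$, we get $L\psi_\tau=\chi(\tau)\psi_\tau$. The function $\psi_\tau$ is the convolution of $(e^h-1)^{\ii\tau}$ and $(e^h-1)^{-\ii\tau}$, whose Laplace transforms are beta integrals. Thus
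\begin{equation}\label{lap}
\int_0^\infty e^{-mh}\psi_\tau(h)\,dh=\chi(\tau)\frac{|\Gamma(m+\ii\tau)|^2}{\Gamma(m+1)^2},\qquad m>0 .
\end{equation}
Next, the substitution $e^a=(1+e^hs)/(1+s)$ gives
\[
\psi_\tau(h)=\int_0^\infty\Big(\frac{1+s}{s(1+e^hs)}\Big)^{\ii\tau}\frac{(e^h-1)\,ds}{(1+s)(1+e^hs)} .
\]
Rotate the path to the negative imaginary axis. There the base of the power has argument at least $\pi/2$, and each factor of the last denominator loses at most a factor $\sqrt2$ in modulus. Hence $|\psi_\tau(h)|\le2he^{-\pi\tau/2}$.

Since $\chi^{-1}d\varrho=2\tau\coth(\pi\tau)\,d\tau$, this bound justifies the following exchanges of integrals. By \eqref{lap} and \eqref{wilson}, the continuous function $\int\psi_\tau\chi^{-1}d\varrho$ has Laplace transform $1/(m(m+1))$, so it equals $\phi$. Therefore $L^n\phi=\int\psi_\tau\chi^{n-1}d\varrho$. The first assertion follows from \eqref{lap} with $m=1$, and \eqref{gainvalue} follows from \eqref{series}.
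\end{proof}

\begin{lemma}\label{gain}
Let $F$ be a max-norm $\alpha$-contraction of $\R^d$, and let $G>0$. Suppose that $z:(-\infty,0]\to\R^d$ is bounded and Lipschitz, and that
\[
\dot z=F(z)-z+g,\qquad \|g\|\le G\quad\text{almost everywhere}.
\]
Then $z$ has modulus $Gf_\infty$, and $\sup_{t\le0}\|F(z(t))-z(t)\|<(2\Lambda-1)G$.
\end{lemma}
\begin{proof}
Boundedness gives $z=K(F(z)+g)$. By Lemma \ref{smooth}(i), \eqref{rec} and induction, $z$ has modulus $Gf_N+2\alpha^N\sup\|z\|$ for every $N$. Hence it has modulus $Gf_\infty$. By \eqref{gainvalue},
\begin{equation}\label{resid}
\|F(z(t))-z(t)\|\le G+\alpha\int_0^\infty e^{-h}\|z(t)-z(t-h)\|\,dh\le(2\Lambda-1)G .
\end{equation}

Suppose that the supremum equals $(2\Lambda-1)G$. Locally uniform limits of translates of $z$ satisfy the same hypotheses, so we may assume that it is attained at $t=0$. Equality in \eqref{resid} gives $\|z(0)-z(-h)\|=Gf_\infty(h)$ for all $h>0$. The term $K(F(z))$ contributes at most $\alpha G(Lf_\infty)(h)$ to this increment. By \eqref{rec}, some coordinate $i$ must therefore satisfy
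\[
|(Kg_i)(0)-(Kg_i)(-h)|=2G\phi(h).
\]
By \eqref{couple}, this forces $g_i(t)=\pm G\sgn(t+h)$ almost everywhere, with one choice of sign. Different values of $h$ thus need different coordinates, which is impossible.
\end{proof}

\begin{theorem}\label{conv}
Let $\kappa\le\kappa^*$ and let the step sizes be balanced. For every finite TZMG, every $Q_0$ and every behaviour, the iterates of \eqref{seg}, and those of \eqref{onl}, converge to $Q^*$ w.p.1.
\end{theorem}
\begin{proof}
Put $e_n=HQ_n-Q_n$ and $M_n=1+\max_{i\le n}\|Q_i-Q^*\|$. Let $\gamma_n=\kappa\beta_n$ for \eqref{seg}, and $\gamma_n=\sum_{j\ge1}|c_j|\beta_{n-j}$ for \eqref{onl}, where steps with negative index are zero. The conditional mean of a temporal difference at a triple $y$ is $e_n(y)$. Hence both forms can be written as
\begin{equation}\label{abs}
Q_{n+1}(x)-Q_n(x)=\beta_n(x)e_n(x)+u_n(x)+\xi_n(x),\qquad |u_n(x)|\le\gamma_n(x)\|e_n\|,
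\end{equation}
where $E[\xi_n|\mathcal F_n]=0$ and $|\xi_n(x)|\le C(\beta_n(x)+\gamma_n(x))M_n$ for a constant $C$.

By Young's inequality, $\sum\gamma_n(x)^2\le\kappa^2\sum\beta_n(x)^2$. The martingale $\sum\xi_i/M_i$ therefore has summable conditional variances and converges w.p.1. Fix a sample path on which it converges and the assumption holds. As $M_n$ is nondecreasing, summation by parts gives
\begin{equation}\label{noise}
\sup_{n>m}\ M_n^{-1}\Big\|\sum_{i=m}^{n-1}\xi_i\Big\|\to0\qquad(m\to\infty).
\end{equation}
For \eqref{onl}, we have $\sum_{i=m}^{n-1}(\gamma_i-\kappa\beta_i)=R_m-R_n$, where
$R_n=\sum_{j\ge1}|c_j|(\beta_{n-j}+\dots+\beta_{n-1})$ tends to zero by dominated convergence. Thus, in both forms, \eqref{bal} shows that the measures on $(-\infty,0]$ with masses $\beta_i(x)$, respectively $\gamma_i(x)$, at the points $t_i-t_n$, $i<n$, converge on bounded intervals to $dt$, respectively $\kappa\,dt$.

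Suppose that $\|Q_n-Q^*\|\ge\varepsilon M_n$ for some $\varepsilon>0$ and infinitely many $n$. For these $n$, define
\[
F_n(z)=\frac{H(Q^*+M_nz)-Q^*}{M_n},\qquad z_n(t_i-t_n)=\frac{Q_i-Q^*}{M_n}\quad(i\le n),
\]
and interpolate $z_n$ linearly. Each $F_n$ is an $\alpha$-contraction fixing $0$, and $\|z_n\|\le1$. Also $e_i/M_n$ is the value of $F_n(z_n)-z_n$ at $t_i-t_n$. By \eqref{abs} and \eqref{noise}, uniformly on bounded intervals,
\[
\|z_n(t')-z_n(t)\|\le2(1+\kappa)|t'-t|+o(1).
\]
By the Arzel\`a--Ascoli theorem, along a subsequence $F_n\to F$ and $z_n\to z$ locally uniformly. Here $F$ is an $\alpha$-contraction fixing $0$, and $z$ is bounded and Lipschitz on $(-\infty,0]$ with $\|z(0)\|\ge\varepsilon$.

Put $e=F(z)-z$ and $\bar e=\sup_t\|e(t)\|\ge(1-\alpha)\varepsilon$. Summing \eqref{abs} and passing to the limit gives
\[
\Big\|z(t')-z(t)-\int_t^{t'}e\Big\|\le\kappa\int_t^{t'}\|e\|\le\kappa^*\bar e\,(t'-t),\qquad t<t'\le0 .
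\]
Lemma \ref{gain} with $G=\kappa^*\bar e$ yields $\bar e<\bar e$, a contradiction.

Hence $\|Q_n-Q^*\|/M_n\to0$. If $M_n$ were unbounded, this ratio would tend to $1$ along the times at which $M_n$ increases. So the iterates are bounded, and $Q_n\to Q^*$.
\end{proof}

We turn to the converse. A \emph{forced game} is a finite TZMG with deterministic transitions, together with a measurable forcing $g:\R\to[-1,1]^X$. Its \emph{response} is the unique bounded solution of $q=K(Hq+g)$, which exists by the contraction principle. Thus $\dot q=Hq-q+g$. By Lemma \ref{gain}, every response has modulus $f_\infty$ and satisfies $\|Hq-q\|\le2\Lambda-1$. The \emph{signal} of a state $s$ is the function $t\mapsto\val[q(t)(s)]$. States may have different numbers of actions, since rows and columns can be repeated.

\begin{lemma}\label{real}
For every $R<2\Lambda-1$, there is a forced game with periodic forcing in which some state has a signal $V$ with $1+\alpha(V-KV)(0)>R$.
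\end{lemma}
\begin{proof}
Let $\mathcal V$ be the set of locally uniform limits of signals. All signals have the bounded modulus $f_\infty$, so a convergent sequence of them is uniformly bounded, and $K$ passes to the limit. We show by induction that $\mathcal V$ contains every $u:\R\to\R$ with modulus $f_N$. For $N=0$, the function is constant and is the signal of an absorbing state with zero forcing.

Let $u$ have modulus $f_{N+1}$. Fix $\varepsilon>0$ and times $\tau_1<\dots<\tau_m$. For $i<j$, put $h=\tau_j-\tau_i$ and write $u(\tau_j)-u(\tau_i)=\sigma f_{N+1}(h)$ with $|\sigma|\le1$. Let $v$ be the function given by Lemma \ref{smooth}(ii) for $f_N$ and $h$. By \eqref{couple} and \eqref{rec}, the function
\[
K\big[\alpha\sigma v(\cdot-\tau_i)+\sigma\sgn(\cdot-\tau_i)\big]
\]
has the same increment as $u$ between $\tau_i$ and $\tau_j$. By induction, $\sigma v(\cdot-\tau_i)\in\mathcal V$. Hence there are a signal $V_{ij}$, a function $|g_{ij}|\le1$ and a constant $r_{ij}$ such that
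\[
q_{ij}=r_{ij}+K(\alpha V_{ij}+g_{ij})
\]
is within $\varepsilon$ of $u$ at both $\tau_i$ and $\tau_j$. Use the same data for $(j,i)$, and let $q_{ii}$ be the constant $u(\tau_i)$.

Take the disjoint union of the corresponding games and add one state with $m$ rows and $m$ columns. Its entry $(i,j)$ has reward $r_{ij}$ and forcing $g_{ij}$, and leads to the state with signal $V_{ij}$. The response of this entry is $q_{ij}$. At time $\tau_i$, all entries in row $i$ and in column $i$ are within $\varepsilon$ of $u(\tau_i)$, and hence so is the value of the matrix. Refining and extending the grid gives $u\in\mathcal V$.

In particular, $u(t)=-f_N(|t|)$ belongs to $\mathcal V$, and $(u-Ku)(0)=\int_0^\infty e^{-h}f_N(h)\,dh$. By \eqref{gainvalue}, some signal satisfies the required inequality. Finally, replace its forcing by the periodic extension of the restriction to $[-T,T)$. The response changes by at most $2/(1-\alpha)$ everywhere. By Gronwall's inequality, it changes by at most $2e^{-(1-\alpha)(T+t)}/(1-\alpha)$ at $t\in[-T,0]$. The inequality therefore persists for large $T$.
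\end{proof}

\begin{theorem}\label{fail}
Let $\kappa>\kappa^*$. There are a finite TZMG with deterministic transitions, a nonempty open set $\mathcal O$ of tables and constants $C_0,\eta_0>0$ with the following property. For all $Q_0\in\mathcal O$ and all deterministic synchronous step sizes $\beta_n>0$, there is a behaviour under which \eqref{seg} satisfies
\[
\Pr\Big(\inf_n\|Q_n-Q^*\|>0\Big)\ge1-C_0\sum_n\beta_n^2 .
\]
In iteration $n$, this behaviour is a pair of stationary strategies, determined by $n$ and $Q_n$, which give every action probability at least $\eta_0$.
\end{theorem}
\begin{proof}
\emph{The game.} Choose $R<2\Lambda-1$ with $\kappa R>1$, and then $J$ such that
\begin{equation}\label{J}
R\sum_{j=1}^J|c_j|-2\Lambda\sum_{j>J}|c_j|\ge1 .
\end{equation}
Lemma \ref{real} gives a forced game with period $T\ge1$, a state $s_{+1}$ with signal $V$, and $\varepsilon\in(0,1/2]$ such that
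\[
1+\alpha(V-KV)(t)\ge R+2\varepsilon\qquad(0\le t\le\varepsilon).
\]
Exchanging the players and negating the rewards and the forcing gives a second game, with a state $s_{-1}$ whose signal is $-V$. For an integer $m\ge T/\varepsilon$, take $m$ disjoint copies of this pair of games, and delay the forcing of copy $i$ by $iT/m$, where $0\le i<m$. Call $i$ \emph{active} at time $t$ if $t$ modulo $T$ lies in $[iT/m,(i+1)T/m)$.

Add to every state new rows $(i,\sigma,j)$, called \emph{probes}, where $\sigma=\pm1$ and $1\le j\le J$. Put $\sigma_j=\sigma\sgn(c_j)$, with $\sgn(0)=1$. In every column, the probe has reward $-r_0$ and constant forcing $-\sigma_j$, and it leads to the state $s_{\sigma_j}$ of copy $i$. For large $r_0$, the probes are dominated at all times, so the old responses are unchanged. The residual of a probe is then $\sigma_j[1+\alpha(V-KV)(t-iT/m)]$. Thus
\begin{equation}\label{probe}
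\sigma_j\,(Hq-q)\ge R+2\varepsilon\quad\text{at every probe $(i,\sigma,j)$ with $i$ active}.
\end{equation}

Finally, let the state remember the last triple. That is, for each triple $y$ introduce a copy $[y]$ of its successor $s$, and let the actions $(a,b)$ lead from $[y]$ to $[(s,a,b)]$. These copies form the final state space. Rewards, forcings and responses are inherited, and all triples leading to $[y]$ have the forcing $g(\cdot)(y)$.

\emph{The behaviour.} Put $t_n=\sum_{l<n}\beta_l$, $D_n=Q_n-q(t_n)$ and $e_n=HQ_n-Q_n$. Let $\bar g_n$ be the mean of $g$ over $[t_n,t_{n+1}]$. If $\|D_n\|>\varepsilon$, both players act uniformly. Otherwise, $e_n$ is within $2\varepsilon$ of the residual of $q(t_n)$, so $\|e_n\|\le2\Lambda$, and the players act as follows.

Let $i$ be active at $t_n$. Player 2 uses a fixed column. At a state remembering the probe $(i,\sigma,j)$, player 1 uses $(i,\sigma,\min\{j+1,J\})$. At any other state $[y]$, player 1 mixes $(i,+1,1)$ and $(i,-1,1)$. For a segment with $s^1=[y]$, the chosen sign $\sigma$ determines the rest of the segment, and so determines $Y_\sigma=\sum_{j\ge1}c_je_n(x^j)$. By \eqref{J} and \eqref{probe}, $\sigma Y_\sigma\ge1$. The mixture can therefore be chosen so that the mean of $Y_\sigma$ is $\bar g_n(y)$. Lastly, at every step each player independently replaces the prescribed action by a uniform one with probability $\eta$. This changes the mean by at most $8\Lambda\eta\sum_jj|c_j|$.

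\emph{Tracking.} Let $\nu$ be the first $n$ with $\|D_n\|>\varepsilon$. Below, $C$ depends only on $\alpha$ and the weights. Transitions are deterministic, so temporal differences equal residuals. Since $q$ is $2/(1-\alpha)$-Lipschitz, we obtain, for $n<\nu$,
\[
D_{n+1}=(1-\beta_n)D_n+\beta_n\big(HQ_n-Hq(t_n)\big)+\beta_n(\xi_n+w_n+w_n').
\]
Here $\xi_n$ is a martingale difference with $\|\xi_n\|\le C$, and $\|w_n\|\le C(\eta+\beta_n)$. The term $w_n'(x)$ is bounded by $C$ and vanishes unless $x$ is a probe whose index is active at $t_n$.

Define $U_0=D_0$ and $U_{n+1}=(1-\beta_n)U_n+\beta_n(\xi_n+w_n+w'_n)$. By induction, $\|D_n-U_n\|\le\alpha\max_{l\le n}\|D_l\|$. Hence
\begin{equation}\label{track}
\|D_n\|\le(1-\alpha)^{-1}\max_{l\le n}\|U_l\|\qquad(n\le\nu).
\end{equation}
Put $\bar\beta=\sup_n\beta_n$. In each period, the steps at which a given probe is active add up to at most $T/m+\bar\beta$, and the recursion for $U$ discounts earlier periods geometrically. Summation by parts for the martingale term now gives
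\[
\|U_n\|\le\|D_0\|+C(\eta+\bar\beta+T/m)+2\max_{l\le n}\Big\|\sum_{k<l}\beta_k\xi_k\Big\|\qquad(n\le\nu).
\]
Choose $m$, $\eta$ and a ball $\mathcal O$ about $q(0)$ so that the first two terms total at most $(1-\alpha)\varepsilon/2$ when $\bar\beta$ is small. Other values of $\bar\beta$ make the assertion vacuous if $C_0$ is large. By Doob's inequality, the last term stays below $(1-\alpha)\varepsilon/2$ except with probability at most $C_0\sum\beta_n^2$. In that case \eqref{track} gives $\nu=\infty$. By \eqref{probe}, $\|e_n\|\ge R$, and so $\|Q_n-Q^*\|\ge R/2$, for every $n$.
\end{proof}

\begin{corollary}\label{iff}
The rule \eqref{seg} converges to $Q^*$ w.p.1 for all finite TZMG, initial tables, behaviours and balanced step sizes if and only if $\kappa\le\kappa^*$. For naive Q($\lambda$), this condition is
\[
\lambda\le\lambda^*=\frac1{2\alpha\Lambda}.
\]
Moreover, $\lambda^*>(1-\alpha)/(2\alpha)$ for every $\alpha$, and $\lambda^*\sim\kappa^*\sim\pi\sqrt{(1-\alpha)/24}$ as $\alpha\to1$.
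\end{corollary}
\begin{proof}
Combine Theorem \ref{conv} with Theorem \ref{fail} for $\beta_n=1/(n_0+n)$ and large $n_0$. For Q($\lambda$), we have $\kappa=\alpha\lambda/(1-\alpha\lambda)$. Since $\chi<1$, \eqref{series} gives $\Lambda<1/(1-\alpha)$. In \eqref{Lam}, the range $y\ge1$ contributes a bounded amount. On the rest, substitute $y=v\sqrt{1-\alpha}$ and use $\sinh y\ge y+y^3/6$. Dominated convergence gives
\[
\sqrt{1-\alpha}\,\Lambda\to\frac2{\pi^2}\int_0^\infty\frac{dv}{1+v^2/6}=\frac{\sqrt6}{\pi}.\qedhere
\]
\end{proof}

\section{Examples and Comparison}\label{examples}
The examples in this section are MDPs with deterministic transitions. They show what balance contributes, and how much could be gained by restricting the behaviour.

\subsection{Step sizes that are not balanced}
The expected target in \eqref{seg} is within $(\alpha+\kappa(1+\alpha))\|Q_n-Q^*\|$ of $Q^*$. If $\kappa<(1-\alpha)/(1+\alpha)$, the argument of \cite{haru} therefore applies to all step sizes with $\sum_n\beta_n(x)=\infty$ and $\sum_n\beta_n(x)^2<\infty$. For Q($\lambda$), this is the bound $\lambda<(1-\alpha)/(2\alpha)$. In that generality it cannot be enlarged.

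\begin{proposition}\label{unbal}
If $\kappa>(1-\alpha)/(1+\alpha)$, there are a four-state MDP, an initial table, a behaviour and step sizes satisfying these two conditions for which \eqref{seg} has $\|Q_n-Q^*\|\ge1$ for all $n$.
\end{proposition}
\begin{proof}
Let $S=\mathbb Z_4$. Action $0$ leads from $s$ to $s-1$ with reward $0$. From every state one may also jump to any state, with reward $-5$. Put $\Delta=Q-Q^*$. While $\|\Delta\|\le2$, an entry $x$ with successor $s'$ has residual $\alpha\Delta(s',0)-\Delta(x)$.

Say that the table is at stage $s$ if all entries satisfy $1\le|\Delta(x)|\le2$, $\Delta(s',0)$ is positive exactly for $s'\in\{s-1,s\}$, and $\Delta$ at each jump to $s'$ has the sign opposite to $\Delta(s',0)$. Jumps to $s$ then have residual at least $1+\alpha$, and jumps to $s+2$ have residual at most $-(1+\alpha)$. Using only these jumps, the behaviour can give the later terms of \eqref{seg} either sign and modulus at least $\kappa(1+\alpha)$.

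Treat one at a time the jumps to $s+1$ and $s-1$, and then the entries $(s+1,0)$ and $(s-1,0)$. Drive each towards a target having the sign of $\Delta(s',0)$ at its successor $s'$ and modulus at least $\alpha+\kappa(1+\alpha)>1$. Stop when the entry has changed sign and reached modulus $1$. Use the steps $1/(n_0+N_n(x))$ with $n_0\ge4(1+\kappa)$. Each update then moves the entry by at most $1$, and finitely many updates suffice. The table is now at stage $s+1$. Repeating this updates every entry infinitely often.
\end{proof}

\subsection{A fixed behaviour policy}
\begin{proposition}\label{fixed}
Consider online Q($\lambda$) as in \eqref{onl}. Put $\rho=\alpha\lambda$ and let $n_0>2/(1-\rho)$. Suppose that either

(a) $\rho>\sqrt{1-\alpha^2}$ and $\beta_n(x_n)=1/(n_0+N_n(x_n))$, or

(b) $\rho>1-\alpha$ and $\beta_n(x_n)=1/(n_0+n)$.

\noindent Then there are an MDP and a fixed ergodic behaviour policy with full support such that $\Pr(Q_n\to Q^*)=0$ for Lebesgue-almost every $Q_0$.
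\end{proposition}
\begin{proof}
Consider a deterministic MDP with a unique optimal policy. Let $P^*$ and $P$ be the transition matrices on $X$ of the optimal and behaviour policies. The iteration is
\[
Q_{n+1}=Q_n+W_n(HQ_n-Q_n),\qquad W_n(x,y)=\mathbf 1\{x_n=y\}\sum_{j=0}^n\rho^j\beta_{n-j}(x),
\]
and $W_n$ does not depend on $Q_0$. As $\|W_n\|<1/2$, every step is a bi-Lipschitz map. Near $Q^*$, it acts on $Q-Q^*$ by the matrix $I+W_n(\alpha P^*-I)$.

Let $D=I$ in case (a), and let $D$ be the diagonal matrix of stationary probabilities in case (b). By the ergodic theorem, w.p.1 the matrices $nW_n$ are bounded and their Ces\`aro means tend to $D(I-\rho P)^{-1}$. Splitting $[n,2n)$ into short blocks shows that the product of the linear steps over this range tends to $e^{\Omega\log2}$, where
\[
\Omega=D(I-\rho P)^{-1}(\alpha P^*-I).
\]
Suppose that $\Omega$ has an eigenvalue with positive real part. All matrices near $e^{\Omega\log2}$ preserve and expand a common cone about its unstable subspace. Hence, for each starting time $m$, the vectors that the linear recursion drives to zero form a proper subspace $Z_m$. Convergence to $Q^*$ requires $Q_m-Q^*\in Z_m$ for some $m$, which confines $Q_0$ to a null set. Fubini's theorem gives the assertion. It remains to produce the eigenvalue.

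(a) Let $S=\mathbb Z_N$ with $N$ prime. Action $a\in\{0,1\}$ has reward $-a$ and adds $u_a$ to the state, where $u_0\ne u_1$. The behaviour selects action $0$ with probability $\eta$. Put $\zeta_a=e^{2\pi\ii u_a/N}$. The vector $(s,a)\mapsto e^{2\pi\ii(s+u_a)/N}$ is an eigenvector of $\Omega$ with eigenvalue
\[
-\frac{1-\alpha\zeta_0}{1-\rho(\eta\zeta_0+(1-\eta)\zeta_1)} .
\]
For large $N$ and small $\eta$, the arguments of the numerator and denominator can be brought arbitrarily close to $\arcsin\alpha$ and $-\arcsin\rho$. Since $\alpha^2+\rho^2>1$, their difference lies in $(\pi/2,\pi)$, and the real part is positive.

(b) Take one state. One action has reward $0$ and probability $\eta$, and $N$ others have reward $-1$ and equal probabilities. The vectors that are constant on these $N$ actions form an invariant plane, on which $\Omega$ has trace
\[
\eta\Big[\alpha-1+\frac{\rho}{1-\rho}(\alpha-\eta)\Big]-O(1/N).
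\]
Since $\rho>1-\alpha$, this is positive for small $\eta$ and then large $N$.
\end{proof}

\subsection{Comparison of the bounds}
Table \ref{tab} lists rounded values of the three bounds on $\lambda$. The first terms of \eqref{series} are
\[
\Lambda=1+\frac{\alpha}{2}+\Big(2-\frac{\pi^2}{6}\Big)\alpha^2+\Big(\frac56-\frac{\pi^2}{18}\Big)\alpha^3+\cdots .
\]
The choice of step-size rule matters even under a fixed behaviour. For $\alpha=0.99$ and $\lambda=0.05$, online Q($\lambda$) with visit-count steps converges in every game with an ergodic, fully exploring behaviour. With steps indexed by global time, it fails in a one-state MDP by Proposition \ref{fixed}(b).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\alpha$ & $0.5$ & $0.9$ & $0.99$ & $0.999$\\ \hline
$(1-\alpha)/(2\alpha)$: bound of \cite{haru}, sharp for arbitrary steps & $0.50$ & $0.056$ & $0.0051$ & $0.00050$\\ \hline
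$\lambda^*$: exact threshold for balanced steps & $0.71$ & $0.19$ & $0.060$ & $0.020$\\ \hline
$\sqrt{1-\alpha^2}/\alpha$: above it, failure with balanced steps and fixed behaviour & -- & $0.48$ & $0.14$ & $0.045$\\ \hline
\end{tabular}
\caption{Bounds on $\lambda$ for naive Q($\lambda$).}
\label{tab}
\end{table}

\section{Conclusion}\label{concl}
Once its later targets are centred, multi-step minimax Q-learning does not need vanishing weights. With balanced step sizes, it converges in every finite zero-sum Markov game under every behaviour exactly when the total weight is at most $1/(2\Lambda-1)$, which is of order $\sqrt{1-\alpha}$. The exact converse uses two players, the segment form and a behaviour that changes between iterations. For one agent, for the online form, or for a fixed behaviour policy, the exact constant is not determined here. For online Q($\lambda$) with a fixed behaviour, the results give convergence for $\alpha\lambda\le1/(2\Lambda)$ and counterexamples for $\alpha\lambda>\sqrt{1-\alpha^2}$. These two bounds differ by a factor of about $2.2$ as $\alpha\to1$.

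\end{document}
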